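\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\diag}{diag}

\title{Stability, Dense Communities and the Law of the Few\\
in Networks of Content Producers and Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information networks contain dense groups, and a minority of their members
produce most of the content. We connect these two patterns in the game of Zhang
and Marbach, where identical members divide their time between production and
consumption. Our first result covers every directed network in which each member
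follows between $d$ and $Ld$ others, where $d$ is large and $L$ and the payoff
parameters are fixed. At a Nash equilibrium from which no subgroup drifts away
under gradient adjustment, the mutual links among part-time producers lie in
nearly complete bipartite groups of size $\Omega(d)$, apart from an arbitrarily
small fraction of all links. Our second result concerns best responses with rare
mistakes, averaged over time from any initial state. On undirected regular graphs
with large degree, density at most $1/2$ and near-optimal spectral expansion,
almost all members take lasting roles as full-time producers or lurkers. The share
of producers is close to $r_p/(r_p+r_c)$, where $r_p$ and $r_c$ are the rewards
for being read and for reading. On disjoint cliques of the same degree, if
$r_c>r_p$, the same process makes almost everyone a part-time producer.
\end{abstract}

\section{Introduction}

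Two patterns recur in networks whose users both write and read. The links are
concentrated in dense groups, and most of the content comes from a minority, an
observation known as the Law of the Few~\cite{gladwell,galeotti}. Zhang and
Marbach~\cite{zm} asked why such patterns arise. They proposed a game in which
each member splits one unit of time between producing and consuming, earning
$r_c$ for each item she reads and $r_p$ each time one of her items is read. They
compared two networks, one regular and one in which only designated celebrities
have followers, and showed that a small celebrity core supports an efficient Nash
equilibrium.

In that comparison the core is part of the input. It remains to understand what
happens on other networks, whether distinct roles can arise among members who
start out equal, and what dense groups have to do with it. The hypothesis
of~\cite{zm} is that the structures we observe are those that survive an
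evolutionary process. We test this hypothesis by letting the members adjust their
behaviour.

The shared time budget creates a feedback loop. Suppose two members follow each
other and the first writes a little more. She then reads less, so the second has
less reason to write. The second reads more, which rewards the first for writing
still more. Our main finding is that, when degrees are large and comparable, only
dense groups can hold many such loops in check.

Theorem~\ref{thm-structure} makes this precise for directed networks in which all
members follow a large and comparable number of others. At a locally stable
equilibrium, the mutual links between part-time producers lie in nearly complete
bipartite groups of size proportional to the degree, with few exceptions. If such
a network has no dense groups and its mutual links are well mixed, almost everyone
is therefore close to producing full time or not at all. The share of producers is
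then at most about $r_p/(r_p+r_c)$, which is small when $r_p\ll r_c$.
Theorem~\ref{thm-uniform} shows that both kinds of stable equilibrium occur.

Theorem~\ref{thm-formation} describes the formation process without assuming that
an equilibrium is reached. Members play best responses and occasionally make
mistakes. On a typical undirected regular graph of large degree and density at
most $1/2$, they separate into producers and lurkers and seldom change roles. On
disjoint cliques of the same degree, if $r_c>r_p$, they contribute almost equally.

\section{Related Works}

Galeotti and Goyal~\cite{galeotti} derive the Law of the Few in a game where
players pay for information and for links, and Zhang, Park and van der
Schaar~\cite{zps} study a version with heterogeneous content. Iyer and
Katona~\cite{iyer} and Filippas et al.~\cite{filippas} model the competition and
the barter for attention. Sadler and Golub~\cite{sadler} obtain ordered cliques
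when players choose both actions and links. Li, Carrington and Marbach~\cite{lcm}
study the stability of the boundaries between communities in a space of topics.
Here the network is fixed, and members differ in neither ability nor interest.

The closest work concerns public goods on fixed networks. The idea that stability
selects specialized equilibria is due to Bramoull\'e and Kranton~\cite{bk}.
Bramoull\'e, Kranton and D'Amours~\cite{bkd} characterize stability by the lowest
eigenvalue of the active subgraph, for games with linear best responses and a
potential function. Ramachandran and Chaintreau~\cite{rc} show that the symmetric
equilibrium of a content sharing game can be unstable. Misiak and
Dziubi\'nski~\cite{md} study convergence rates of random-order best responses in
public goods games. Parise and Ozdaglar~\cite{po} use matrix conditions on the
Jacobian to obtain uniqueness and convergence.

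In the game of~\cite{zm}, payoffs are nonlinear and have kinks, members at
distance two compete for readers, and the Jacobian is in general not symmetric.
Stability does not bound the lowest eigenvalue of the network
(Theorem~\ref{thm-uniform}). To our knowledge, neither a structure theorem for
stable equilibria nor a result on the formation of roles was known for this game.

Graphs with bounded lowest eigenvalue are known to be built from large
cliques~\cite{kky}, and Boolean matrices of bounded factorization norm contain
large constant submatrices~\cite{bht}. Theorem~\ref{thm-structure} is in this
spirit, although its hypothesis only controls the principal minors of a
non-symmetric perturbation of the adjacency matrix. From the eigenvalue literature
we borrow the idea of excluding large stars. We also use the sign-reversal test of
Fiedler and Pt\'ak~\cite{fp} and the idea of an approximate potential~\cite{cop}.
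Dense bipartite subgraphs were proposed as the signature of online communities by
Kumar et al.~\cite{kumar}.

\section{Model}

\subsection{General Configuration}

There are $n$ members. We write $A_{ij}=1$ if $j$ follows $i$, and $A_{ij}=0$
otherwise. Unlike~\cite{zm}, we do not let members follow themselves. A
\emph{mutual link} is a pair $\{i,j\}$ with $A_{ij}=A_{ji}=1$. The network is
\emph{undirected} if $A$ is symmetric. It is a \emph{$(d,L)$-network} if every
member follows at least $d$ and at most $Ld$ others. This places no restriction on
how many followers an individual has. For an undirected $d$-regular network,
$\lambda$ denotes the norm of $A$ on the vectors orthogonal to the all-ones vector
$\one$.

Member $i$ spends a portion $\alpha_i\in[0,1]$ of her time on production. She
produces $\alpha_iN_p$ items and can consume up to $(1-\alpha_i)N_c$ items. If
those she follows produce more than this, she chooses among their items uniformly
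at random. The constants $N_p,N_c,r_p,r_c$ are positive, and we put
\[
k=\frac{N_c}{N_p},\qquad \theta=\frac{r_c}{r_p},\qquad
\alpha^*=\frac1{1+\theta}=\frac{r_p}{r_p+r_c}.
\]
The supply available to $j$ is $S_j=\sum_iA_{ij}\alpha_i$, and the time she
actually spends consuming is $c_j=\min(S_j/k,\,1-\alpha_j)$. She is
\emph{over-supplied} if $S_j>k(1-\alpha_j)$. The reward of member $i$, divided by
$r_pN_c$, is
\begin{equation}\label{eq-u}
u_i=\theta c_i+\sum_jA_{ij}\,\frac{\alpha_i}{S_j}\,c_j ,
\end{equation}
where $0/0=0$. Hence $\sum_iu_i=(1+\theta)\sum_jc_j$. The function $u_i$ is
continuous. It is concave in $\alpha_i$, since each of its terms is a minimum of
two concave functions of $\alpha_i$. In particular, pure Nash equilibria exist.

\subsection{Local Stability}

Fix a Nash equilibrium $\alpha$. A set $U$ of members is \emph{free} if, for every
$i\in U$, we have $0<\alpha_i<1$ and $u_i$ is twice continuously differentiable in
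$(\alpha_j)_{j\in U}$ near $\alpha$. Suppose the members of $U$ adjust by
$\dot\alpha_i=\partial u_i/\partial\alpha_i$ while the others stand still. The
Jacobian of this system is
$J_U=(\partial^2u_i/\partial\alpha_i\partial\alpha_j)_{i,j\in U}$.

\begin{definition}
A Nash equilibrium is \emph{locally stable} if there is no free set $U$ for which
$J_U$ has a positive real eigenvalue.
\end{definition}

If this condition fails, some group drifts away from $\alpha$ after an arbitrarily
small perturbation. The condition is the weak form of Hicks's stability condition,
and it is necessary for stability under all non-negative speeds of
adjustment~\cite{metzler}. It refines the notion in~\cite{zm}, where every Nash
equilibrium is called stable.

\subsection{Part-Timers and Dense Communities}

Member $i$ is a \emph{full-time producer} if $\alpha_i=1$, a \emph{lurker} if
$\alpha_i=0$, and an \emph{$\eps$-part-timer} if $\eps\le\alpha_i\le1-\eps$.

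\begin{definition}
A \emph{$(\gamma,\eps)$-community} in a $(d,L)$-network is a pair $(X,Y)$ of
disjoint sets of members such that $|X|,|Y|\ge\gamma d$, and $y$ follows $x$ for
at least $(1-\eps)|X||Y|$ of the pairs $(x,y)\in X\times Y$. It \emph{covers} the
links with one end in $X$ and the other in $Y$.
\end{definition}

\subsection{The Formation Process}

Each member revises her strategy at the times of an independent Poisson process of
rate one. With probability $1-\eta$ she adopts $b_i$, her smallest best response
to the current profile. With probability $\eta$ she makes a mistake and draws
$\alpha_i$ uniformly from $[0,1]$. The initial profile is arbitrary.

\section{Analysis}

\subsection{Analysis of General Structures}

\begin{theorem}\label{thm-structure}
For all $\theta,k>0$, $L\ge1$ and $0<\eps<1/2$ there are $\gamma>0$ and $d_0$ with
the following property. Let $\alpha$ be a locally stable equilibrium on a
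$(d,L)$-network with $d\ge d_0$. Then there is a family of at most $n/(\gamma d)$
$(\gamma,\eps)$-communities, consisting of $\eps$-part-timers, that covers all but
at most $\eps nd$ of the mutual links between $\eps$-part-timers.
\end{theorem}

Appendix~\ref{app-structure} contains the proof. The constants do not depend on
$n$, so the theorem applies both to very sparse networks and to dense ones. The
communities have density close to one. A random block of density $1/2$, for
example, is not dense enough to keep a positive fraction of its members producing
part time. When there are no communities at all, we obtain the Law of the Few.

\begin{corollary}\label{cor-few}
Fix $\theta,k,L$ and consider a sequence of $(d,L)$-networks with $d\to\infty$.
Assume the following.
\begin{enumerate}
\item[(a)] There is $\eps_0>0$ such that, for every $\gamma>0$, the networks
eventually have no $(\gamma,\eps_0)$-community.
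\item[(b)] For every $\delta>0$ there is $c>0$ such that, eventually, every set of
at least $\delta n$ members spans at least $cnd$ mutual links.
\end{enumerate}
Then for every $0<\delta<1/2$, eventually, every locally stable equilibrium has at
most $\delta n$ $\delta$-part-timers and satisfies
$\frac1n\sum_i\alpha_i\le\alpha^*+\delta$.
\end{corollary}

By the expander mixing lemma, (a) and (b) hold for undirected $d$-regular networks
with $\lambda=o(d)$ and $d/n$ bounded away from one.

\subsection{Analysis of Uniform Structures}

Both kinds of locally stable equilibrium occur, even when all members have the
same degree.

\begin{theorem}\label{thm-uniform}
Fix $\theta,k>0$.

Case 1 (equal participation). On an undirected $d$-regular network with
$d>k\theta+1$, the profile $\alpha_i=(d-1)/(d-1+\theta d)$ is a Nash equilibrium.
It is locally stable if and only if every eigenvalue $\mu$ of $A$ satisfies
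\begin{equation}\label{eq-spec}
\theta d^2+(d-1)^2\mu+\theta(d-2)\mu^2\ge0 .
\end{equation}
This holds if the network is an edge-disjoint union of cliques with each member in
at most $\theta$ of them. It also holds for the complete bipartite graph $K_{d,d}$
if $\theta\ge1$.

Case 2 (distinct roles). There is a sequence of undirected $d$-regular networks
with $d\to\infty$, $d\le n/2$ and $\lambda=o(d)$, each of which has a strict,
locally stable equilibrium consisting of full-time producers and lurkers.
\end{theorem}

Appendix~\ref{app-uniform} contains the proof. Case 1 shows that the Nash
condition alone does not force any structure, since equal participation is an
equilibrium on every undirected regular network of large degree. The example
$K_{d,d}$ shows that the communities of Theorem~\ref{thm-structure} cannot be
replaced by cliques.

\subsection{Analysis of the Formation Process}

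We do not claim that every network has a locally stable equilibrium. The next
theorem does not need one.

\begin{theorem}\label{thm-formation}
For all $\theta,k>0$ and $K\ge1$ there are $C,\eta_0>0$ such that, for each
$0<\eta<\eta_0$, the following holds for all sufficiently large $d$, uniformly in
$n$. Run the formation process from any initial profile. Observe a uniformly
random member $i$ at a uniformly random time in $[1,1+\tau]$, where $\tau\ge d^2$.

Case 1. If the network is undirected and $d$-regular, with $d\le n/2$ and
$\lambda\le K\sqrt d$, then
\begin{align}
\Pr(0<\alpha_i<1)&\le2\eta,\label{eq-f1}\\
|\Pr(\alpha_i=1)-\alpha^*|&\le3\eta,\label{eq-f2}\\
\Pr(\alpha_i\ne b_i)&\le C\eta^{1/6}.\label{eq-f3}
\end{align}

Case 2. If the network is a disjoint union of cliques of size $d+1$, and
$\theta>1$, then
\begin{equation}\label{eq-f4}
\mathbb{E}\,(\alpha_i-\alpha^*)^2\le C\eta .
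\end{equation}
\end{theorem}

Appendix~\ref{app-formation} contains the proof. A uniformly random $d$-regular
graph with $3\le d\le n/2$ has $\lambda=O(\sqrt d)$ with probability tending to
one~\cite{cgj,ty}. Case 1 therefore covers almost all undirected regular networks
of large degree in this range.

Inequality~\eqref{eq-f3} says that the roles last. Members revise at rate one, but
they change their strategies at an average rate of at most $\eta+C\eta^{1/6}$.
Case 2 shows that the separation into roles depends on the network, since the same
payoffs and the same mistakes lead to equal participation on cliques.

\section{Discussions}

In~\cite{zm} the Law of the Few is explained by the higher welfare of the
celebrity structure. Theorem~\ref{thm-formation} shows that it can also arise with
no such advantage. In both cases of the theorem almost all members are
over-supplied, and the expected production time is $\alpha^*+O(\sqrt\eta)$. The
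welfare per member is therefore $r_cN_c(1+O(\sqrt\eta))$ in both. On the same
networks, the profile $\alpha_i=k/(d+k)$ would give $(r_p+r_c)N_c\,d/(d+k)$. What
survives the adjustment process need not be efficient.

The results also give dense groups a function: they allow many people to be both
authors and readers of one another. This suggests an empirical test. Among users
who both post and read substantially, reciprocal links should be concentrated in
dense blocks. It also suggests a risk for platform design. When $r_c>r_p$,
replacing large cliques by random contacts changes equal participation into
production by a minority, even though nobody's number of contacts changes.

The analysis has limits. Members are identical, rewards are linear in the number
of items, and the numbers of accounts followed are large and comparable.
Theorem~\ref{thm-structure} says nothing about one-way links, and its constant
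$\gamma$ is very small because the proof uses the regularity lemma.
Theorem~\ref{thm-formation} treats only two families of undirected networks.

\section{Conclusions}

In networks where everyone follows a large and comparable number of others, local
stability confines the mutual links among part-time producers to dense
communities, up to a small fraction of all links. On regular graphs with large
degree, density at most $1/2$ and near-optimal expansion, best responses with rare
mistakes divide identical members into producers and lurkers. It remains open
whether the formation process obeys a version of Theorem~\ref{thm-structure} on
every $(d,L)$-network.

\newpage
\noindent\textbf{\Large Appendices}
\appendix

\section{Proof of Theorem~\ref{thm-structure} and
Corollary~\ref{cor-few}}\label{app-structure}

Fix a locally stable equilibrium $\alpha$, and let $P$ be its set of
$\eps$-part-timers. All constants depend only on $\theta,k,L,\eps$, and $d$ is
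sufficiently large in terms of them. We first compute the Jacobian on most of $P$.
We then find blocks of positive density, and finally show that they contain blocks
of density close to one.

\subsection{The Jacobian on Most Part-Timers}

\begin{lemma}\label{lem-sign}
Let $U$ be free and let $B=-J_U\Lambda$, where $\Lambda$ is a positive diagonal
matrix. There is no vector $z\ne0$ such that $z_i(Bz)_i<0$ for all $i$ in the
support of $z$.
\end{lemma}

\begin{proof}
Suppose $z$ is such a vector. Subsets of free sets are free, so we may assume that
$U$ is its support. Put $y=\Lambda z$. Then $(\Delta-J_U)y=0$, where $\Delta$ is
diagonal with entries $(J_Uy)_i/y_i>0$. Thus
\[
0=\det(\Delta-J_U)=\sum_{V\subseteq U}\det(-J_V)\prod_{i\in U\setminus V}\Delta_{ii}.
\]
The term $V=\emptyset$ is positive, so $\det(-J_V)<0$ for some $V$. The monic
polynomial $\det(xI-J_V)$ then has a positive root, contradicting local stability.
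\end{proof}

\begin{lemma}\label{lem-supply}
We have $\displaystyle\sum_j\frac{1-\alpha_j}{S_j+k+1}\le\frac{(1+\theta)n}{d}$.
\end{lemma}

\begin{proof}
By switching to $\alpha_i=1$, member $i$ would receive from each follower $j$ at
least
\[
\min\Big(\frac1k,\frac{1-\alpha_j}{S_j+1}\Big)\ge\frac{1-\alpha_j}{S_j+k+1}.
\]
The Nash condition gives $u_i\ge\sum_jA_{ij}(1-\alpha_j)/(S_j+k+1)$. Sum over $i$,
and use $\sum_iA_{ij}\ge d$ and $\sum_iu_i\le(1+\theta)n$.
\end{proof}

\begin{lemma}\label{lem-jac}
There are a constant $C\ge1$ and a free set $T\subseteq P$ with
$|P\setminus T|\le\eps n/(2L)$ such that $S_i>0$ on $T$ and
\[
B:=-J_T\diag(S_i)_{i\in T}=A_T+D+R+E .
\]
Here $A_T$ is the restriction of $A$ to $T$, the matrix $D$ is diagonal with
entries in $[0,C]$, $|E_{ij}|\le C/d$, and $R_{ij}=p_i\cdot q_j$. The vectors $p_i$
and $q_i$ are bounded coordinatewise, in absolute value, by a non-negative vector
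$v_i$ satisfying
\begin{equation}\label{eq-v}
v_i\cdot v_i\le C,\qquad \sum_{j\in T}v_i\cdot v_j\le Cd .
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be the set of members who follow someone in $P$. Each $l\in W$ has
$S_l\ge\eps$ and follows at most $S_l/\eps$ members of $P$. Put
$w_l=(1-\alpha_l)/S_l^2$ for $l\in W$. All sums over $l$ below run over $W$. Since
$S_l+k+1=O(S_l)$ on $W$, Lemma~\ref{lem-supply} gives $\sum_lw_lS_l=O(n/d)$. We
make three observations.

First, a member $l\in W$ who is not over-supplied has $w_lS_l\ge1/k$ and
$S_l\le k$. There are $O(n/d)$ such members, and together they follow $O(n/d)$
members of $P$.

Second, for $\sigma>0$, Lemma~\ref{lem-supply} shows that the number of $i\in P$
with $S_i<\sigma d$ is at most $(1+\theta)(\sigma+(k+1)/d)\,n/\eps$.

Third,
\[
\sum_{i\in P}\sum_lA_{il}w_l\le\frac1\eps\sum_lw_lS_l=O(n/d),\qquad
\sum_{i\in P}\sum_lA_{il}w_lS_l\le\frac1\eps\sum_lw_lS_l^2\le\frac n\eps .
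\]

Choose $\sigma$ small and $C_1$ large. By these observations and Markov's
inequality, deleting at most $\eps n/(2L)$ members of $P$ leaves a set $T$ in
which every $i$ has only over-supplied followers and satisfies
\begin{equation}\label{eq-T}
\sigma d\le S_i\le Ld,\qquad \sum_lA_{il}w_l\le\frac{C_1}d,\qquad
\sum_lA_{il}w_lS_l\le C_1 .
\end{equation}
As $\sigma d>k$, the members of $T$ are over-supplied too. For $i\in T$ and
profiles near $\alpha$ we therefore have
\[
u_i=\theta(1-\alpha_i)+\alpha_i\sum_lA_{il}\frac{1-\alpha_l}{S_l},
\]
so $T$ is free. Differentiating gives
\begin{align}
\frac{\partial u_i}{\partial\alpha_i}
&=\sum_lA_{il}\frac{(1-\alpha_l)(S_l-\alpha_i)}{S_l^2}-\theta,\label{eq-grad}\\
-(J_T)_{ij}&=A_{ij}\frac{S_j-\alpha_i}{S_j^2}
+\sum_lA_{il}A_{jl}w_l\Big(1-\frac{2\alpha_i}{S_l}\Big)
+\one_{i=j}\sum_lA_{il}w_l .\label{eq-jac}
\end{align}
Multiplying~\eqref{eq-jac} by $S_j$ gives the stated decomposition, with
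$E_{ij}=-A_{ij}\alpha_i/S_j$, $D_{ii}=S_i\sum_lA_{il}w_l$ and
\[
p_i(l)=A_{il}\sqrt{dw_l}\,\Big(1-\frac{2\alpha_i}{S_l}\Big),\qquad
q_i(l)=A_{il}\sqrt{dw_l}\,\frac{S_i}d,\qquad
v_i(l)=LA_{il}\sqrt{dw_l}.
\]
If $A_{il}=1$ then $\alpha_i\le S_l$, so $v_i$ dominates both $p_i$ and $q_i$. The
bounds on $D$, $E$ and $v_i\cdot v_i$ follow from~\eqref{eq-T}. Finally,
\[
\sum_{j\in T}v_i\cdot v_j\le L^2d\sum_lA_{il}w_l\frac{S_l}{\eps}
\le\frac{L^2C_1d}{\eps}.\qedhere
\]
\end{proof}

\subsection{Blocks of Positive Density}

Fix an integer $t>\max\big(64C(C+1),\,4(4C+6)(2C+1)\big)$. Call two distinct
members $i,j\in T$ \emph{close} if one follows the other or $v_i\cdot v_j>1/t$.
By~\eqref{eq-v} there are $O(nd)$ close pairs.

\begin{lemma}\label{lem-star}
If $t$ members of $T$ have mutual links to the same member $i\in T$, then two of
them are close.
\end{lemma}

\begin{proof}
Suppose not, and call these $t$ members leaves. The Gram matrix of their vectors
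$q_j$ has diagonal entries at most $C$ and other entries at most $1/t$ in absolute
value. Its norm is thus at most $C+1$, so $\sum_jR_{ij}^2\le C(C+1)$, where the
sum is over the leaves. The same argument with the vectors $p_j$ bounds
$\sum_jR_{ji}^2$. Hence all but $32C(C+1)$ leaves satisfy
$|R_{ij}|,|R_{ji}|\le1/4$. We obtain a set $Q$ of at least $t/2$ leaves with
$B_{ij},B_{ji}\ge1/2$.

Let $z_j=1$ on $Q$, let $z_i=-(4C+6)$, and let $z$ vanish elsewhere. For $j\in Q$,
\[
(Bz)_j\le2C+1+\frac{tC}d-(2C+3)<0 .
\]
Also $(Bz)_i\ge t/4-(4C+6)(2C+1)>0$. This contradicts Lemma~\ref{lem-sign}.
\end{proof}

\begin{lemma}\label{lem-piece}
There is a constant $\beta>0$ with the following property. For every set $F$ of at
least $\eps nd/2$ mutual links inside $T$, there are disjoint sets
$X,Y\subseteq T$, each of size at most $Ld$, joined by at least $\beta d^2$ links
of $F$.
\end{lemma}

\begin{proof}
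View $F$ as an undirected graph on all $n$ members, with neighbourhoods $N(i)$ and
degrees $f_i\le Ld$. Its average degree is at least $\eps d$. By
Lemma~\ref{lem-star} and Tur\'an's theorem, $N(i)$ contains at least $f_i^2/t-f_i$
ordered close pairs. Therefore
\[
\sum_{(j,j')\text{ close}}|N(j)\cap N(j')|\ge\frac{\eps^2nd^2}t-Lnd=\Omega(nd^2).
\]
The sum has $O(nd)$ terms, so the Cauchy--Schwarz inequality gives
$\sum_{j,j'}|N(j)\cap N(j')|^2=\Omega(nd^3)$. This is the number of closed walks
of length four in $F$.

There are at most $Lnd$ oriented edges. One of them, say $(i,j)$, is therefore the
first step of $\Omega(d^2)$ such walks. So $\Omega(d^2)$ pairs in
$N(j)\times N(i)$ are links of $F$. Make the two sets disjoint by assigning each
common element to one of them at random. Each of these pairs survives with
probability at least $1/4$, so some assignment has the required property.
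\end{proof}

\subsection{Blocks of Density Close to One}

A bipartite graph on $(X,Y)$ is \emph{$\rho$-regular} if its density on any
$X'\times Y'$ with $|X'|\ge\rho|X|$ and $|Y'|\ge\rho|Y|$ is within $\rho$ of its
overall density. For disjoint $X,Y\subseteq T$ we consider three bipartite graphs:
\[
G_1=\{(x,y):A_{xy}=1\},\qquad G_2=\{(x,y):A_{yx}=1\},\qquad G_3=G_1\cap G_2 .
\]

\begin{lemma}\label{lem-reg}
For every $\mu>0$ there are $\rho>0$ and $n_0$ such that the following holds. If
$|X|,|Y|\ge n_0$, the three graphs are $\rho$-regular, and $G_3$ has density at
least $\mu$, then $G_1$ or $G_2$ has density at least $1-\eps$.
\end{lemma}

\begin{proof}
Suppose not. Then $G_3$ and the complements of $G_1$ and $G_2$ are $\rho$-regular,
with densities at least $\nu=\min(\mu,\eps)$. We construct a vector that
Lemma~\ref{lem-sign} forbids.

Let $h$ be an even integer, large in terms of $C$. For $1\le a\le h$ and $s=\pm1$,
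draw $x_a^s\in X$ and $y_a^s\in Y$ independently and uniformly. Call the sample
from $X$ \emph{balanced} if its $2h$ entries are distinct and
\[
\Big|\sum_{a,s}s\,q_{x_a^s}\Big|\le h^{2/3},\qquad
\Big|\sum_{a,s}s\,A_{i,x_a^s}\Big|\le h^{2/3}
\quad\text{for every entry $i$ of this sample},
\]
where the first norm is Euclidean. Define balance for the sample from $Y$ in the
same way.

The vectors $q_{x_a^+}-q_{x_a^-}$ are independent with mean zero. By Markov's
inequality for the squared norm of their sum, the first condition fails with
probability at most $4Ch^{-1/3}$. For the second, condition on the pair
$(x_a^+,x_a^-)$ containing $i$ and apply Hoeffding's inequality to the other
pairs. The total failure probability is at most $4h\exp(-(h^{2/3}-1)^2/(2h))$.
Taking $h$ and then $n_0$ large, each sample is balanced with probability at least
$0.9$.

Let $\mathcal E$ be the event that, for all $a,b,s$,
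\begin{itemize}
\item $(x_a^s,y_b^{-s})\in G_3$;
\item $(x_a^s,y_b^s)\notin G_1$ if $a+b$ is even;
\item $(x_a^s,y_b^s)\notin G_2$ if $a+b$ is odd.
\end{itemize}
These are $4h^2$ constraints, one for each pair of sampled entries on opposite
sides. Let $\pi\ge\nu^{4h^2}$ be the product of the densities of the corresponding
graphs.

Expose the entries from $X$ one at a time. For each $y_b^s$, keep track of the
subset of $Y$ that satisfies its constraints so far. While this subset has size at
least $\rho|Y|$, regularity shows that the next constraint multiplies its size by
a factor within $\rho$ of the relevant density, except with probability at most
$2\rho$. We take $\rho$ so small that $(\nu-\rho)^{2h}\ge\rho$. Then, outside an
event of probability at most $8h^2\rho$,
\[
\pi(1-\rho/\nu)^{4h^2}\le\Pr(\mathcal E\mid\text{the sample from }X)
\le\pi(1+\rho/\nu)^{4h^2}.
\]
For small $\rho$ it follows that $\Pr(\mathcal E)\ge0.9\pi$, and that $\mathcal E$
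occurs with an unbalanced sample from $X$ with probability at most $0.2\pi$. The
same holds for $Y$. Hence there is an outcome in $\mathcal E$ with both samples
balanced.

For this outcome let $z$ take the value $s$ at $x_a^s$ and $y_a^s$, and vanish
elsewhere. Let $i$ be a sampled member. On the other side, $A_{ij}=1$ for all $h$
entries $j$ of the opposite sign, and for at most $h/2$ entries of the same sign.
The other side thus contributes at most $-h/2$ to $z_i(A_Tz)_i$. Using balance for
the remaining terms,
\[
z_i(Bz)_i\le-\frac h2+h^{2/3}+C+2\sqrt C\,h^{2/3}+\frac{4hC}d<0 .
\]
This contradicts Lemma~\ref{lem-sign}.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm-structure}}

We use Szemer\'edi's regularity lemma in its form for several graphs
(see~\cite{ks}). For every $\rho>0$ there is $M$ with the following property.
Given three bipartite graphs on $(X,Y)$, one can partition each of $X$ and $Y$
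into at most $M$ parts so that all but $\rho|X||Y|$ pairs $(x,y)$ lie in pairs of
parts that are $\rho$-regular in all three graphs.

Put $\mu=\beta/(4L^2)$. Take $\rho\le\mu$ as in Lemma~\ref{lem-reg}, take the
corresponding $M$, and put $\gamma_0=\beta/(8ML)$.

Let $F$ be any set of at least $\eps nd/2$ mutual links inside $T$. Apply the
regularity lemma to $G_1,G_2,G_3$ on the pair $(X,Y)$ given by
Lemma~\ref{lem-piece}. Discard the pairs of parts that are irregular, those with a
part smaller than $\gamma_0d$, and those on which $F$ has density below $\mu$.
Each of these three steps discards at most $\beta d^2/4$ links of $F$, so some
pair of parts remains. By Lemma~\ref{lem-reg}, this pair is a
$(\gamma_0,\eps)$-community in one of its two orders. It covers at least
$\mu\gamma_0^2d^2$ links of $F$.

Start with all mutual links inside $T$, of which there are at most $Lnd$.
Repeatedly find such a community and remove the links it covers. After at most
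$Ln/(\mu\gamma_0^2d)$ steps, fewer than $\eps nd/2$ links remain. At most
$\eps nd/2$ further mutual links meet $P\setminus T$. This proves the theorem with
$\gamma=\min(\gamma_0,\mu\gamma_0^2/L)$.\qed

\subsection{Proof of Corollary~\ref{cor-few}}

Take $c$ from (b), and apply Theorem~\ref{thm-structure} with
$\eps=\min(\delta,\eps_0,c/2)$. By (a), the family of communities is eventually
empty. The $\eps$-part-timers then span fewer than $cnd$ mutual links, so by (b)
there are fewer than $\delta n$ of them. They include all $\delta$-part-timers.

For the second claim, let $\pi_i$ be the production term in~\eqref{eq-u}. It is
concave in $\alpha_i$ and vanishes at zero, so its left derivative is at most
$\pi_i/\alpha_i$ when $\alpha_i>0$. An over-supplied member gains consumption
reward at rate $\theta$ by lowering $\alpha_i$. For such a member, the Nash
condition therefore gives $\theta\alpha_i\le\pi_i$.

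Let $Z$ be the set of members who are not over-supplied and have
$\alpha_i\ge\delta/2$. Each has $S_i\le k$, and so follows at most $2k/\delta$
members of $Z$. By (b), eventually $|Z|<\delta n/2$. The members who are not
over-supplied thus contribute at most $\delta n$ to $\sum_i\alpha_i$. With
$m=\frac1n\sum_i\alpha_i$ we obtain
\[
\theta(m-\delta)\le\frac1n\sum_i\pi_i=\frac1n\sum_jc_j\le1-m ,
\]
and so $m\le\alpha^*+\delta$.\qed

\section{Proof of Theorem~\ref{thm-uniform}}\label{app-uniform}

\subsection{Proof of Case 1}

Let $a=(d-1)/(d-1+\theta d)$, so that $(1-a)/a=\theta d/(d-1)$. Every supply
equals $ad$, and $ad>k(1-a)$ is equivalent to $d>k\theta+1$. All members are
therefore over-supplied, the set of all members is free, and
formulas~\eqref{eq-grad} and~\eqref{eq-jac} apply. The derivative~\eqref{eq-grad}
equals $(1-a)(d-1)/(ad)-\theta=0$. By concavity the profile is a Nash equilibrium.

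For the full Jacobian $J$, formula~\eqref{eq-jac} gives
\[
-ad^2(d-1)\,J=\theta d^2I+(d-1)^2A+\theta(d-2)A^2 .
\]
This matrix is symmetric. If it is positive semidefinite, so are all its principal
submatrices. Otherwise $J$ has a positive eigenvalue. This proves the
criterion~\eqref{eq-spec}.

Every $\mu\ge-\theta$ satisfies~\eqref{eq-spec}. Consider an edge-disjoint union of
cliques in which member $i$ lies in $r_i\le\theta$ cliques. If $N$ is the
member--clique incidence matrix, then $A=NN^{\top}-\diag(r_i)$, so all eigenvalues
are at least $-\theta$. The only negative eigenvalue of $K_{d,d}$ is $-d$. There
the left side of~\eqref{eq-spec} equals $d(d-1)(\theta d-d+1)$, which is positive
for $\theta\ge1$.

\subsection{Proof of Case 2}

Let $p$ be large and let $l=\lfloor\theta p\rfloor+2$. Let $H$ be the complement
of the disjoint union of two cycles, of lengths $p$ and $l$. It is regular of
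degree $p+l-3$, with $\lambda(H)\le3$. Let $\Gamma$ be a Paley graph of degree
$h$, so that it has $2h+1$ vertices and $\lambda(\Gamma)=O(\sqrt h)$.

Take the network whose adjacency matrix is the tensor product of those of $H$ and
$\Gamma$. It has degree $d=(p+l-3)h\le n/2$, and
\[
\lambda\le\max\big(3h,\,(p+l-3)\lambda(\Gamma)\big)=o(d)
\qquad\text{as }p,h\to\infty .
\]

Let the members lying over the first cycle be full-time producers, and let the
others be lurkers. All supplies exceed $k$, and each lurker has supply $ph$. A
lurker is followed by $(l-3)h$ lurkers, and a producer by $lh$ lurkers.
By~\eqref{eq-grad}, their marginal rewards are, respectively,
\[
\frac{l-3}p-\theta<0\qquad\text{and}\qquad
\frac1p\Big(l-\frac l{ph}\Big)-\theta>0 .
\]
The second inequality uses $l>\theta p+1$ and $l\le ph$. By concavity the profile
is a strict Nash equilibrium. It has no non-empty free set, so it is locally
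stable.\qed

\section{Proof of Theorem~\ref{thm-formation}}\label{app-formation}

For a function $f$ of the profile, write
$\langle f\rangle=\frac1\tau\int_1^{1+\tau}\mathbb Ef(\alpha(t))\,dt$. Let $\cL$
be the generator of the process. For bounded measurable $f$, Dynkin's formula
gives
\begin{equation}\label{eq-dynkin}
|\langle\cL f\rangle|\le\frac{\sup f-\inf f}{\tau}\le\frac{\sup f-\inf f}{d^2}.
\end{equation}
For a vector $\psi$ indexed by members, put $\bar\psi=\avg_i\psi_i$ and
$\|\psi\|^2=\avg_i\psi_i^2$. Write $m=\bar\alpha$ and $s=md$.

We take $\eta$ small in terms of $\theta,k,K$, and then $d$ large. Constants in
$O(\cdot)$ depend only on $\theta,k,K$, while those in $O_\eta(\cdot)$ may also
depend on $\eta$. Terms $o(1)$ vanish as $d\to\infty$ for fixed $\eta$. All
estimates are uniform in the network, the initial profile and $\tau$.

At any time $t\ge1$, a given member's latest revision was a mistake landing in
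$[1/2,1]$ with probability $(1-e^{-t})\eta/2\ge0.3\eta$. These events are
independent across members. By the Chernoff bound, the mean strategy of any fixed
set of at least $d$ members is below $\eta/10$ with probability at most
$e^{-\eta d/60}$.

Call $i$ \emph{good} if $s\ge\eta d/10$, and $S_j\ge\eta d/10$ for $j=i$ and for
all neighbours $j$ of $i$. At any time $t\ge1$, a member fails to be good with
probability at most $(d+2)e^{-\eta d/60}$. Every per-member quantity used below is
bounded by a polynomial in $d$, independently of $n$. Members who are not good
therefore contribute an exponentially small amount to each average
$\langle\cdot\rangle$, and we absorb it into the error terms.

\subsection{Proof of Case 1}

An approximate potential will show that members rarely move unless they are nearly
indifferent. A second argument will show that, as long as members keep moving, few
can be nearly indifferent. We use the expansion in the form
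\begin{equation}\label{eq-mix}
\|A\psi-d\bar\psi\one\|\le K\sqrt d\,\|\psi\| .
\end{equation}
In particular, $\|S-s\one\|\le K\sqrt d$ for every profile.

\subsubsection*{Step 1: Marginal Rewards}

Put $y_j=(1-\alpha_j)/(S_j+1)$ and $g_i=(Ay)_i-\theta$. If $i$ is good, then she
and her neighbours stay over-supplied whatever she does. By~\eqref{eq-grad}, her
marginal reward is $g_i+O_\eta(1/d)$ on the whole interval $[0,1]$. So there is
$\kappa=O_\eta(1/d)$ such that, for good $i$,
\begin{equation}\label{eq-br}
g_i>\kappa\ \Rightarrow\ b_i=1,\qquad g_i<-\kappa\ \Rightarrow\ b_i=0 .
\end{equation}

Let $z_j=y_j-(1-\alpha_j)/(s+1)$. For good $j$ we have
$|z_j|=O_\eta(|S_j-s|/d^2)$, and hence $\langle\|z\|^2\rangle=O_\eta(d^{-3})$.
Setting $e=Az-d\bar z\one$ and using~\eqref{eq-mix}, we obtain
\begin{equation}\label{eq-lin}
g_i=\frac{d-S_i}{s+1}-\theta+d\bar z+e_i,\qquad
\langle(d\bar z)^2\rangle=O_\eta(d^{-1}),\qquad
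\langle\|e\|^2\rangle=O_\eta(d^{-2}).
\end{equation}

\subsubsection*{Step 2: Total Production}

Write $g_i=\Gamma+\xi_i$, where
\[
\Gamma=\frac{(1+\theta)d\,(\alpha^*-m)}{s+1},\qquad
\xi_i=\frac{s-S_i-\theta}{s+1}+d\bar z+e_i .
\]
Then $|\Gamma|\ge|m-\alpha^*|/2$ and $\langle\|\xi\|^2\rangle=O_\eta(1/d)$. Let
$\omega$ be the fraction of members with $b_i\ne\one_{m<\alpha^*}$.
By~\eqref{eq-br}, a good member of this kind satisfies
$|\Gamma|\le|\xi_i|+\kappa$. Thus
$\langle\omega(m-\alpha^*)^2\rangle=O_\eta(1/d)$.

Let $c=\frac12\min(\alpha^*,1-\alpha^*)$ and assume $\eta\le c$. The drift of $m$
is $\cL m=(1-\eta)\bar b+\eta/2-m$. Its component towards $\alpha^*$ is at least
$c-\omega$. The jumps of $m$ have size at most $1/n$ and total rate $n$, so
\[
\cL|m-\alpha^*|^3\le3(m-\alpha^*)^2(\omega-c)+3/n .
\]
Put $\chi_i=(S_i-\alpha^*d)/(\alpha^*d+1)$. From~\eqref{eq-dynkin} and then
\eqref{eq-mix} we conclude that
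\begin{equation}\label{eq-mean}
\langle(m-\alpha^*)^2\rangle=O_\eta(1/d),\qquad
\langle\|\chi\|^2\rangle=O_\eta(1/d).
\end{equation}

\subsubsection*{Step 3: An Approximate Potential}

Let $v_i=b_i-\alpha_i$ and $R=\avg_i|v_ig_i|$. We claim that
\begin{equation}\label{eq-regret}
\langle R\rangle=O(\eta/\sqrt d).
\end{equation}
Define
\[
\Psi=\sum_j\Big[(1-\alpha_j)\log(1+\chi_j)
+\alpha_j\frac{S_j/2-\alpha^*d}{\alpha^*d+1}-\theta\alpha_j\Big].
\]
Then $|\Psi|/n=O(\log d)$. Since $A$ is symmetric,
\[
\frac{\partial\Psi}{\partial\alpha_i}=g_i+\chi_i-\log(1+\chi_i).
\]
Suppose a good member $i$ changes her strategy by $\Delta$. Along the way $\chi_i$
stays fixed, with $1+\chi_i\ge\eta/10$, and $g_i$ changes by $O_\eta(1/d)$. So
$\Psi$ changes by $\Delta g_i+O_\eta(\chi_i^2+1/d)$. The expected value of $\Delta$
at a revision is
\[
\mu_i=(1-\eta)v_i+\eta(1/2-\alpha_i).
\]
By~\eqref{eq-br}, $v_ig_i\ge|v_ig_i|-2\kappa$ for good $i$. Applying
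\eqref{eq-dynkin} to $\Psi/n$, and using~\eqref{eq-mean} and $\eta\le1/2$, gives
\begin{equation}\label{eq-R1}
\langle R\rangle\le\eta\,\big\langle\avg_i|g_i|\big\rangle+O_\eta(1/d).
\end{equation}

We now bound the right side, with a constant that does not depend on $\eta$. If
$|\chi_j|\le1/2$, then $y_j\le2/(\alpha^*d)$. By~\eqref{eq-mean} the other members
form an average fraction $O_\eta(1/d)$, and $y_j=O_\eta(1/d)$ whenever $j$ is
good. Thus $\langle\|y\|^2\rangle=O(d^{-2})$, and~\eqref{eq-mix} gives
$\langle\|g-\bar g\one\|\rangle=O(d^{-1/2})$.

Write $g^+$ and $g^-$ for positive and negative parts. For good $i$,
\eqref{eq-br} implies
\[
|v_ig_i|\ge(1-\alpha_i)g_i^++\alpha_ig_i^--\kappa
\ge(1-\alpha_i)\bar g^{\,+}+\alpha_i\bar g^{\,-}-|g_i-\bar g|-\kappa .
\]
Averaging yields
$\langle\min(m,1-m)\,|\bar g|\rangle\le\langle R\rangle+O(d^{-1/2})$.
By~\eqref{eq-mean}, the event $\min(m,1-m)<c$ has average probability
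$O_\eta(1/d)$. It contributes $O_\eta(1/d)$ to $\langle|\bar g|\rangle$, because
$g_i=O_\eta(1)$ for good $i$. Therefore
\[
\big\langle\avg_i|g_i|\big\rangle=O\big(\langle R\rangle+d^{-1/2}\big).
\]
Substituting this in~\eqref{eq-R1} proves~\eqref{eq-regret} for small $\eta$.

\subsubsection*{Step 4: Few Members Are Nearly Indifferent}

Let $\sigma_j$ be the expected squared change of $\alpha_j$ at a revision. Then
$\mu_j^2\le\sigma_j\le1$ and
\begin{equation}\label{eq-sigma}
(1-\eta)v_j^2+\eta/12\le\sigma_j\le v_j^2+\eta .
\end{equation}
Let $0<w\le1$ depend only on $\eta$, and let $p_w$ be the fraction of members with
$|g_i|\le w/\sqrt d$. We claim that
\begin{equation}\label{eq-anti}
\langle p_w^2\,\bar\sigma\rangle\le24Kw+o(1).
\end{equation}

Put $W=3w\sqrt d$, so that $W\ge1$ for large $d$. Let $Q$ be the fraction of
ordered pairs $(i,i')$ with $|S_i-S_{i'}|\le W$. By~\eqref{eq-lin},
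\[
|S_i-S_{i'}|\le(d+1)\big(|g_i|+|g_{i'}|+|e_i|+|e_{i'}|\big).
\]
Also by~\eqref{eq-lin}, the members with $|e_i|>w/(4\sqrt d)$ form an average
fraction $o(1)$. Hence
$\langle p_w^2\bar\sigma\rangle\le\langle Q\bar\sigma\rangle+o(1)$.

Let $\varphi$ be the continuously differentiable even function that equals
$x^2/(2W)$ on $[-2W,2W]$ and is affine on each side of this interval. It is
convex, and $|\varphi'|\le2$. For $|\delta|\le1$,
\[
\varphi(x+\delta)\ge\varphi(x)+\varphi'(x)\delta+\one_{|x|\le W}\,\frac{\delta^2}{2W}.
\]
Set $F=\avg_{i,i'}\varphi(S_i-S_{i'})$, so that $0\le F\le2d$. A change $\Delta$
in $\alpha_j$ changes $S_i-S_{i'}$ by $(A_{ij}-A_{i'j})\Delta$. Consequently
\[
\cL F\ge-2\avg_{i,i'}|(A\mu)_i-(A\mu)_{i'}|
+\frac1{2W}\avg_{i,i'}\one_{|S_i-S_{i'}|\le W}\,V_{ii'},
\]
where
\[
V_{ii'}=\sum_j(A_{ij}-A_{i'j})^2\sigma_j
=(A\sigma)_i+(A\sigma)_{i'}-2\sum_jA_{ij}A_{i'j}\sigma_j .
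\]
By~\eqref{eq-mix}, the first term in the bound on $\cL F$ is at least
$-4K\sqrt d$.

For the second term, apply~\eqref{eq-mix} to $\sigma$ and, for each $i'$, to the
vector $(A_{i'j}\sigma_j)_j$. Up to an error whose root mean square over $(i,i')$
is at most $3K\sqrt d$, the quantity $V_{ii'}$ equals
\[
d\bar\sigma+(1-2d/n)(A\sigma)_{i'} .
\]
This is at least $d\bar\sigma$, since $d\le n/2$. Thus
\[
\cL F\ge-4K\sqrt d+\frac{Qd\bar\sigma-3K\sqrt d}{6w\sqrt d}.
\]
Now~\eqref{eq-dynkin} gives $\langle Q\bar\sigma\rangle\le24Kw+o(1)$, which
proves~\eqref{eq-anti}.

\subsubsection*{Step 5: The Three Inequalities}

First take $w=\eta^4$. Since $\bar\sigma\ge\eta/12$, inequality~\eqref{eq-anti}
gives $\langle p_w^2\rangle\le288K\eta^3+o(1)$. So $\langle p_w\rangle\le\eta/2$
for small $\eta$. For large $d$ we have $\kappa\le w/\sqrt d$, and
then~\eqref{eq-br} gives
\begin{equation}\label{eq-bint}
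\Pr(0<b_i<1)\le\eta/2+o(1).
\end{equation}
Let $f$ be the fraction of members with $0<\alpha_i<1$. Then
$\cL f=(1-\eta)\avg_i\one_{0<b_i<1}+\eta-f$. Together with~\eqref{eq-dynkin}
and~\eqref{eq-bint}, this proves~\eqref{eq-f1}. Since
$\langle m\rangle=\alpha^*+o(1)$ by~\eqref{eq-mean}, inequality~\eqref{eq-f2}
follows.

Next take $w=\sqrt\eta$. A member not counted in $p_w$ has
$v_i^2\le\sqrt d\,|v_ig_i|/w$. By~\eqref{eq-sigma}, we have
$\bar\sigma\le p_w+\zeta$, where $\zeta=\eta+\sqrt d\,R/w$.
By~\eqref{eq-regret}, $\langle\zeta\rangle=O(\sqrt\eta)$. Since
$\bar\sigma,p_w\in[0,1]$, we have $\bar\sigma^2\le p_w^2+2\zeta$. Jensen's
inequality and~\eqref{eq-anti} give
\[
\langle\bar\sigma\rangle^3\le\langle\bar\sigma^3\rangle
\le\langle p_w^2\bar\sigma\rangle+2\langle\zeta\rangle=O(\sqrt\eta).
\]
Hence $\langle\|v\|^2\rangle\le2\langle\bar\sigma\rangle=O(\eta^{1/6})$. If
$\alpha_i\ne b_i$, then either $v_i^2=1$ or one of $\alpha_i,b_i$ lies in $(0,1)$.
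With~\eqref{eq-f1} and~\eqref{eq-bint}, this proves~\eqref{eq-f3}.

\subsection{Proof of Case 2}

The cliques evolve independently, so we may assume that there is only one and that
$n=d+1$. Put $\delta_i=\alpha_i-\alpha^*$ and define
\begin{gather*}
Z=\sum_j\alpha_j,\qquad V=\frac{\sum_j\alpha_j(1-\alpha_j)}{Z+1},\qquad
Y=(1+\theta)Z-d-V+(\theta-1)\alpha^*,\\
\Phi=\frac{Y^2}{2(1+\theta)}+\frac{\theta-1}2\sum_j\delta_j^2 .
\end{gather*}
Note that $0\le V\le1$ and $0\le\Phi=O(d^2)$, and that
\begin{equation}\label{eq-Y}
(1+\theta)\,n\bar\delta=Y+O(1).
\end{equation}
As explained at the start of this appendix, it suffices to bound $\cL\Phi$ at
profiles with $Z\ge\eta d/10$. At such a profile, write $\mathrm{err}$ for any
quantity that is $O_\eta((1+|Y|)/d)$.

\subsubsection*{Best Responses Nearly Minimize $\Phi$}

Suppose member $i$ switches to the strategy $x$, and let primes denote the new
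values. Each $j\ne i$ then has supply $S_j'=Z'-\alpha_j$, and
\[
\frac{S_j'-x}{S_j'^2}=\frac1{Z'}+\frac{\alpha_j-x}{Z'^2}+O_\eta(d^{-3}).
\]
Substitute this in~\eqref{eq-grad}, and use
$\sum_{j\ne i}(1-\alpha_j)=d-Z'+x$ and $(d-Z')/Z'=\theta+\mathrm{err}$. We get
\begin{align*}
Z'\,\frac{\partial u_i}{\partial x}
&=d-(1+\theta)Z'+V'+x-x\,\frac{d-Z'}{Z'}+\mathrm{err}\\
&=-Y'-(\theta-1)(x-\alpha^*)+\mathrm{err}.
\end{align*}
Replacing $Z'$ by $Z$ on the left changes it by $\mathrm{err}$. Since
$\partial V'/\partial x=O_\eta(1/d)$, we also have
\[
\frac{\partial\Phi'}{\partial x}=Y'+(\theta-1)(x-\alpha^*)+\mathrm{err}.
\]
So $\Phi'+Zu_i$ is constant in $x$ up to $\mathrm{err}$. A best response therefore
minimizes $\Phi'$ over $x\in[0,1]$ up to $\mathrm{err}$. Moreover, a move of size
$\Delta=x-\alpha_i$ changes $\Phi$ by
\begin{equation}\label{eq-dphi}
\Delta\big(Y+(\theta-1)\delta_i\big)+\theta\Delta^2+\mathrm{err}.
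\end{equation}

\subsubsection*{The Drift of $\Phi$}

Let $D$ be the change in $\Phi$ caused by the best response of member $i$,
averaged over $i$. We compare best responses with two other moves. Below,
$c_1,c_2>0$ depend only on $\theta$.

The first move is $\Delta=-\frac{\theta-1}{2\theta}\delta_i$. It is feasible
because $\theta>1$. By~\eqref{eq-Y} we have $Y\bar\delta\ge-O(1/d)$,
so~\eqref{eq-dphi} gives
\[
D\le-c_1\|\delta\|^2+\mathrm{err}.
\]
The second move is to $x=0$ if $Y\ge0$, and to $x=1$ if $Y<0$. By~\eqref{eq-Y}, we
have $m\ge\alpha^*-O(1/d)$ in the first situation and $m\le\alpha^*+O(1/d)$ in the
second. So~\eqref{eq-dphi} gives
\[
D\le-c_2|Y|+O(1)+\mathrm{err}.
\]
A mistake increases $\Phi$ by at most $|Y|+O(1)+\mathrm{err}$.

Combine the two bounds on $D$ with weights $1-4\eta/c_2$ and $4\eta/c_2$. For
small $\eta$ we obtain
\[
\frac{\cL\Phi}n\le-\frac{c_1}4\|\delta\|^2-\eta|Y|+O(\eta)+\mathrm{err}.
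\]
For large $d$, the last term is at most $\eta(1+|Y|)$. Since $\Phi/n=O(d)$,
inequality~\eqref{eq-dynkin} now gives $\langle\|\delta\|^2\rangle=O(\eta)$. This
is~\eqref{eq-f4}.\qed

\end{document}
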